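# Anticodes in the Inverted Simplex: When Are Balls Optimal under Bit Shifts?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inverted simplex with the $L_1$ metric is the space of binary words of length $n$ and weight $r$ under adjacent transpositions. We ask how large a subset of diameter $\delta n$ can be, for fixed $\delta>0$ and $n\to\infty$, and whether balls are the best choice. Whatever the weight, such a subset is at most $O(\sqrt n)$ times as large as the ball of radius $\delta n/2$ around the alternating word. This determines the largest exponential growth rate over all weights for every $\delta$, in terms of the Rogers–Ramanujan continued fraction. When the density $r/n$ is prescribed, both answers occur. At density $1/m$, for an integer $m\ge3$, balls attain the optimal rate if $\delta$ is small enough in terms of $m$. On the other hand, for every $\delta$ and every density that is small enough in terms of $\delta$, all balls of radius $\delta n/2$ are exponentially smaller than the optimum.

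## I. Introduction

The inverted simplex
$$\nabla_{n,r}=\{(u_1,\dots,u_r)\in\mathbb Z^r:\ 1\le u_1<\dots<u_r\le n\},$$
with the distance $D(\mathbf u,\mathbf v)=\sum_j|u_j-v_j|$, has several interpretations.

- If $u_j$ is the position of the $j$th $1$ in a binary word, then $D$ counts the adjacent transpositions (bit shifts) needed to turn one word into another. This is an error model for magnetic recording [17].
- If $u_j$ is the arrival time of the $j$th pulse in a timing channel, then $D$ is the total timing error.
- If words are drawn as lattice paths, then $D$ is the area between two paths.

Goyal, Dao, Kovačević and Kiah [9] studied codes in this space in the regime $r=\rho n$, $d=\delta n$; see also [17], [19]. In this paper, we consider the dual problem in the same regime. An *anticode* of diameter $d$ is a set whose pairwise distances are at most $d$. For $d=2t$, it is a set of inputs any two of which can be confused after $t$ bit shifts. A ball of radius $d/2$ is an anticode, and the question is whether one can do substantially better. We prove the following.

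- If the weight may be chosen freely, the ball around $0101\cdots$ is optimal up to a factor $O(\sqrt n)$, for every fixed $\delta>0$. We compute its rate explicitly (Theorem 7).
- At $\rho=1/m$, with $m\ge3$ an integer, the ball around the word with a $1$ in every $m$th position has the optimal rate for $0<\delta<\delta_m$ (Theorem 12).
- For every $\delta>0$ and $0<\rho<\rho_\delta$, there are anticodes with a strictly larger rate than all balls, even balls with real centers (Theorem 15).

The positive constants $\delta_m$ and $\rho_\delta$ are not made explicit, and in the third case we do not determine the optimal rate.

Optimal anticodes were found by Kleitman [15] in the binary Hamming space and by Ahlswede and Khachatrian [1] in the Johnson space. Among the $L_1$ spaces of [9], the hypercube was treated by Bollobás and Leader [4], and the standard simplex with $r\ge n+d/2$ by Füredi, Gerbner and Vizer [8]. More recent results concern anticodes in the lattice $A_3$ [18] and the largest balls in the standard simplex [20]. Under adjacent transpositions, anticodes of small diameter were studied for permutations by Buzaglo and Etzion [5]. We know of no earlier work on anticodes of linear diameter in $\nabla_{n,r}$. The difficulty is that this space is neither a product nor invariant under permutations of the coordinates.

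Section II contains the definitions and Section III the two main tools. Sections IV, V and VI treat the three cases above. Technical proofs are collected in the appendices, and the notation is listed in Table I.

**Table I**

| Notation | Meaning |
|---|---|
| $V(\mathbf c,t)$ | Ball $\{\mathbf u\in\nabla_{n,r}:D(\mathbf u,\mathbf c)\le t\}$, where $\mathbf c\in\mathbb R^r$ |
| $A^*(n,r,d)$ | Largest size of an anticode of diameter $d$ in $\nabla_{n,r}$ |
| $\beta,\ \beta_{\rm ball}$ | Rates of the largest anticodes and of the largest balls |
| $\lambda(z)$ | Growth constant for the alternating word (Lemma 5) |
| $\Lambda,R,\tau,\phi$ | Quantities attached to the transfer operator (Lemma 3) |
| $\mathbb H$ | Shannon entropy, in nats |

## II. Preliminaries

For fixed $0<\rho<1$ and $\delta>0$, put $r=\lfloor\rho n\rfloor$, $d=\lfloor\delta n\rfloor$, and
$$\beta(\rho,\delta)=\limsup_{n\to\infty}\frac{\ln A^*(n,r,d)}n,\qquad 
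\beta_{\rm ball}(\rho,\delta)=\limsup_{n\to\infty}\frac{\ln\max_{\mathbf c\in\mathbb R^r}|V(\mathbf c,d/2)|}n .$$
By the triangle inequality, $\beta\ge\beta_{\rm ball}$. We write $\|\cdot\|$ for the $L_1$ norm.

The *height function* of $\mathbf u\in\nabla_{n,r}$ is $h_{\mathbf u}(i)=|\{j:u_j\le i\}|$, for $0\le i\le n$. Height functions are exactly the sequences that go from $0$ to $r$ with increments in $\{0,1\}$.

**Lemma 1.** *For $\mathbf u,\mathbf v\in\nabla_{n,r}$, we have $D(\mathbf u,\mathbf v)=\|h_{\mathbf u}-h_{\mathbf v}\|$.*

*Proof.* Both sides count the pairs $(i,j)$ for which exactly one of $u_j\le i$ and $v_j\le i$ holds. ∎

Complementing a word replaces $h(i)$ by $i-h(i)$. It is therefore an isometry from $\nabla_{n,r}$ onto $\nabla_{n,n-r}$.

**Remark.** In [9], the generating function for distances in $\nabla_{n,r}$ is identified with that of the positive simplex. The two cannot coincide, since all distances in the positive simplex are even, whereas $\nabla_{n,r}$ has pairs at distance $1$. We do not use this identification.

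## III. Discrete Midpoints and Transfer Operators

The first tool is a discrete Prékopa–Leindler inequality, due to Klartag and Lehec [14] in dimension one. Floors and ceilings act coordinatewise.

**Theorem 2** (Halikias, Klartag and Slomka [12, Theorem 1.2]). *If $f_1,f_2,f_3,f_4:\mathbb Z^n\to[0,\infty)$ satisfy*
$$f_1(x)f_2(y)\le f_3\big(\lfloor\tfrac{x+y}2\rfloor\big)\,f_4\big(\lceil\tfrac{x+y}2\rceil\big)\quad\text{for all }x,y,$$
*then $(\sum f_1)(\sum f_2)\le(\sum f_3)(\sum f_4)$.*

The second tool describes typical displacements from an evenly spaced center. Let either $X=\mathbb Z$ with counting measure and $M$ a positive integer, or $X=\mathbb R$ with Lebesgue measure and $M=1$. Call $\xi\in X^r$ *admissible* if $\xi_{j+1}\ge\xi_j-M$ for all $j<r$. For $\theta>0$, let $\Xi_r(\theta)$ be the integral of $e^{-\theta\|\xi\|}$ over the admissible sequences.

**Lemma 3.** *The limit $\Lambda=\Lambda(\theta)=\lim_r\Xi_r(\theta)^{1/r}$ exists. There is a strictly decreasing function $R:X\to(0,1)$ with $R(-\infty)=1$ and*
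$$\Lambda R(x)=\int_{y\ge x-M}e^{-\theta|y|}R(y)\,dy. \tag{1}$$
*There is a stationary ergodic Markov chain $(\xi_j)$, irreducible and aperiodic if $X=\mathbb Z$, whose first $r$ terms have the density*
$$C_\theta\,\Lambda^{-r}R(-\xi_1)\,e^{-\theta\|\xi\|}R(\xi_r) \tag{2}$$
*on the admissible sequences. Put $\tau(\theta)=\mathbb E|\xi_1|$ and $\phi(\theta)=\ln\Lambda+\theta\tau(\theta)$.*

*(a) The law (2) is continuous in $\theta$ in total variation, and $\tau=-(\ln\Lambda)'$. Both $\tau$ and $\phi$ are continuous and strictly decreasing.*

*(b) $\tau(\theta)\to0$ as $\theta\to\infty$. If $X=\mathbb R$, then $\tau(\theta)\to\infty$ as $\theta\to0$.*

*(c) Suppose that sets $\mathcal T_r\subseteq X^r$ have probability bounded away from zero, and that $\|\xi\|\ge(\tau(\theta)-\epsilon)r$ on $\mathcal T_r$. Then $\mathcal T_r$ has measure $\Omega(e^{(\phi(\theta)-\theta\epsilon)r})$.*

*Proof.* Appendix A. ∎

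## IV. Anticodes of Arbitrary Weight

### A. Reduction to the Alternating Word

Let $\mathbf a=(2,4,\dots,2\lfloor n/2\rfloor)$, which is the word $0101\cdots$, and let
$$F_n(z)=\sum_{\mathbf u\in\nabla_{n,\lfloor n/2\rfloor}}z^{D(\mathbf u,\mathbf a)}.$$
In a normed space, the isodiametric inequality is proved by passing from $\mathcal A$ to $(\mathcal A-\mathcal A)/2$. Here complementation takes the place of negation, and the two alternating words take the place of the origin.

**Proposition 4.** *For all $n,r,d$ and $0<z<1$, we have $A^*(n,r,d)\le z^{-d/2}F_n(z)$.*

*Proof.* Let $\mathcal A\subseteq\nabla_{n,r}$ have diameter at most $d$. For $\mathbf u,\mathbf v\in\mathcal A$, put $e=h_{\mathbf u}-h_{\mathbf v}$. The rounded midpoints of $h_{\mathbf u}(i)$ and $i-h_{\mathbf v}(i)$ are
$$p^-(i)=\Big\lfloor\frac{i+e(i)}2\Big\rfloor,\qquad p^+(i)=\Big\lceil\frac{i+e(i)}2\Big\rceil .$$
The sequence $i+e(i)$ has increments in $\{0,1,2\}$, and $e(0)=e(n)=0$. Hence $p^-$ and $p^+$ are height functions of weights $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$.

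Let $c^-(i)=\lfloor i/2\rfloor$ and $c^+(i)=\lceil i/2\rceil$ be the height functions of $\mathbf a$ and of its complement. The numbers $p^-(i)-c^-(i)$ and $p^+(i)-c^+(i)$ add up to $e(i)$. Both are nonnegative if $e(i)\ge0$, and both are nonpositive otherwise. Thus
$$\|p^--c^-\|+\|p^+-c^+\|=\|e\|\le d. \tag{3}$$

Let $f_1$ be the indicator of the height functions of the words in $\mathcal A$, and $f_2$ that of their complements. Let $f_3(p)=z^{\|p-c^-\|-d/2}$ on height functions of weight $\lfloor n/2\rfloor$, and $f_4(p)=z^{\|p-c^+\|-d/2}$ on those of weight $\lceil n/2\rceil$. Set both to zero elsewhere. By (3), Theorem 2 applies. Since complementation is an isometry, it gives $|\mathcal A|^2\le z^{-d}F_n(z)^2$. ∎

### B. Evaluation of the Bound

For $0<z<1$, let $J$ be the symmetric matrix indexed by $\{0,1,2,\dots\}$ whose nonzero entries are $J_{00}=1$ and $J_{k-1,k}=J_{k,k-1}=z^{k/2}$. It defines a compact, irreducible, nonnegative operator on $\ell^2$. Its norm $\lambda(z)\in[1,2]$ is continuous in $z$, and is an eigenvalue with a positive unit eigenvector $(v_k)$.

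**Lemma 5.** *We have $F_n(z)=(J^n)_{00}\le\lambda(z)^n$. Moreover, $1/\lambda(z)$ is the smallest positive root $s$ of $E(s,z)=1$, where*
$$E(s,z)=s+\cfrac{zs^2}{1-\cfrac{z^2s^2}{1-\cfrac{z^3s^2}{1-\cdots}}}. \tag{4}$$
*The power series $E$ converges in a neighborhood of $(1/\lambda(z),z)$.*

*Proof.* For a word with height function $h$, let $y_i=2h(i)-i$ and $k_i=\max(y_i,-1-y_i)$. This maps the words of weight $\lfloor n/2\rfloor$ bijectively to the walks of length $n$ from $0$ to $0$ on the path $0,1,2,\dots$ with a loop at $0$. Checking both parities gives $|h(i)-\lfloor i/2\rfloor|=\lceil k_i/2\rceil$. So the distance to $\mathbf a$ is $\sum_i\lceil k_i/2\rceil$, which we call the *area* of the walk. Since $\lceil(k-1)/2\rceil+\lceil k/2\rceil=k$, the product of the entries of $J$ along the walk is $z^{\rm area}$. This proves the first claim.

An *excursion* is a walk from $0$ stopped at its first return. The usual decomposition by levels [7] shows that (4) counts excursions by length and area. The Markov chain with transition probabilities $J_{jk}v_k/(\lambda v_j)$ has stationary law $(v_k^2)$, so it is recurrent. It gives an excursion the probability $\lambda^{-\rm length}z^{\rm area}$. Hence $E(1/\lambda,z)=1$, and there is no smaller positive root because the coefficients of $E$ are nonnegative.

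Finally, delete state $0$ from $J$ and shift the indices by one. The resulting matrix is entrywise at most $\sqrt z\,J$, so $E$ converges for $s<1/(\sqrt z\,\lambda(z))$. ∎

**Lemma 6.** *For every $\delta>0$ there is $z\in(0,1)$ with the following property. For integers $t=\delta n/2+O(1)$, the number of words at distance exactly $t$ from $\mathbf a$ is $\Omega(n^{-1/2}\lambda(z)^nz^{-t})$.*

*Proof.* For the chain in the preceding proof, the ratio of the mean area to the mean length of an excursion is
$$\tau_0(z)=\sum_k\lceil k/2\rceil v_k^2 .$$
By Lemma 5, length and area have finite variance, and $\tau_0$ is continuous. As $z\to0$, the mean area is at most $z\,\partial_zE(1,z)\to0$. As $z\to1$, test vectors that are constant on a long interval show that $\lambda\to2$. The eigenvalue equations then give $v_k/v_0\to1$ for each $k$. Hence each $v_k$ tends to $0$, and $\tau_0\to\infty$. We may therefore choose $z$ with $\tau_0(z)=\delta/2$.

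Let $S_j\in\mathbb Z^2$ be the total length and area of $j$ independent excursions. The number to be estimated equals
$$\lambda^nz^{-t}\sum_j\mathbb P\big(S_j=(n,t)\big).$$
The support of $S_1$ contains $(1,0)$, $(2,1)$, $(6,5)$ and $(6,6)$, so its differences generate $\mathbb Z^2$. The lattice local limit theorem [3, §22] then gives $\mathbb P(S_j=y)=\Omega(1/j)$, uniformly over $y=\mathbb ES_j+O(\sqrt j)$. By the choice of $z$, this applies to $y=(n,t)$ for $\Theta(\sqrt n)$ values of $j$, all of order $n$. ∎

**Theorem 7** (Arbitrary weight). *Fix $\delta>0$ and let $d=\lfloor\delta n\rfloor$. There is a constant $C_\delta$ such that*
$$|V(\mathbf a,d/2)|\le\max_rA^*(n,r,d)\le C_\delta\sqrt n\,|V(\mathbf a,d/2)|.$$
*Consequently, with $\lambda(z)$ determined by (4),*
$$\max_\rho\beta(\rho,\delta)=\beta(\tfrac12,\delta)=\beta_{\rm ball}(\tfrac12,\delta)=\min_{0<z<1}\Big[\ln\lambda(z)-\frac\delta2\ln z\Big].$$

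*Proof.* Proposition 4 and Lemma 5 give $A^*(n,r,d)\le\lambda(z)^nz^{-d/2}$ for every $r$ and $z$. Now apply Lemma 6 with $t=\lfloor d/2\rfloor$. ∎

### C. Numerical Results

The curve in Theorem 7 is parametrized by $\delta=2\tau_0(z)$. Some rounded values follow.

| $z$ | $\lambda(z)$ | $\delta$ | $\beta(\frac12,\delta)$ in bits |
|---|---|---|---|
| 0.10 | 1.092 | 0.158 | 0.390 |
| 0.50 | 1.410 | 0.563 | 0.777 |
| 0.75 | 1.625 | 0.891 | 0.885 |

## V. Anticodes of Density $1/m$

Proposition 4 takes no account of the weight, so another argument is needed when $\rho\ne1/2$. Suppose that $\xi$ is a random element of a finite set $\mathcal A\subset\mathbb R^r$ of diameter at most $d$. Let $\mathbf s\in\{\pm1\}^r$ have the same law as $-\mathbf s$. However the two are coupled,
$$\mathbb E\langle\mathbf s,\xi\rangle\le\tfrac12\,\mathbb E\Big[\max_{x\in\mathcal A}\langle\mathbf s,x\rangle+\max_{y\in\mathcal A}\langle-\mathbf s,y\rangle\Big]\le\frac d2. \tag{5}$$
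We shall bound $\ln|\mathcal A|$ in terms of the left-hand side. Estimating a cardinality by the maximum of a random linear functional is an idea used by Barvinok and Samorodnitsky [2]. Our coupling is built one coordinate at a time, as in [16], [10]. The task is to find a symmetric law of $\mathbf s$ for which nothing is lost in the exponent.

### A. A One-Step Entropy Inequality

Fix $m\ge3$. Apply Lemma 3 with $X=\mathbb Z$ and $M=m-1$, and write $z=e^{-\theta}$. By (1), $w(k)=z^{|k|}R(k)/\Lambda$ is a probability distribution, and its tail $W(\ell)=\sum_{k\ge\ell}w(k)$ satisfies $R(k)=W(k-M)$.

Let $\sigma(k)=1$ for $k\ge0$ and $\sigma(k)=-1$ for $k<0$. Define
$$\pi_k=\ln\frac{R(k)}{R(k+1)},\qquad a_k=\ln\frac{w(k)}{w(k+1)}=\theta\sigma(k)+\pi_k,\qquad\alpha_k=a_k-a_{k-1}.$$
Let $L_k$ and $T_k$ be the affine functions that agree at $k$ and $k+1$ with $-\ln w$ and $-\ln R$, respectively. Their slopes are $a_k$ and $\pi_k$, and
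$$L_k(x)=\ln\Lambda+\theta\sigma(k)x+T_k(x). \tag{6}$$

**Lemma 8.** *The sequence $(\pi_k)$ is strictly increasing, so every $\alpha_k$ is positive. For $k\ge M$, we have $\pi_k\le\pi_{k-M}+\theta+\ln2$.*

*Proof.* Appendix B. ∎

Fix $\ell\in\mathbb Z$ and let $I=\{\ell+1,\ell+2,\dots\}$. For $S\subseteq I$, put
$$Z_S=\sum_{x\ge\ell}w(x)\exp\Big(-\sum_{k\in S,\ k\le x}\alpha_k\Big). \tag{7}$$
List the elements of $I$ as a sequence, in any order, and let $S_k$ be the set of those listed before $k$. Define
$$t_k=\frac1{\alpha_k}\ln\frac{Z_{S_k}}{Z_{S_k\cup\{k\}}}\quad(k\in I),\qquad t_k=1\quad(k\le\ell). \tag{8}$$

**Lemma 9.** *For every listing, there is an integer random variable $\kappa\ge\ell$ with $\mathbb P(\kappa\ge k)=t_k$. Call a finite mixture of such laws an $\ell$-law. If $\kappa$ has an $\ell$-law, then:*

*(a) $W(k+1)\le\mathbb P(\kappa\ge k)\le W(k)/W(\ell)$ for all $k$;*

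*(b) $\mathbb Ea_\kappa=\pi_{\ell+M}$;*

*(c) every integer random variable $Y\ge\ell$ with finitely many values can be coupled with $\kappa$ so that*
$$\mathbb H(Y)\le\mathbb EL_\kappa(Y)+\ln W(\ell).$$

*Proof.* Appendix B. ∎

### B. Evaluation of the Bound

We use the freedom in the listing to make the signs symmetric. Call a law $\nu$ on $\mathbb Z$

- *positive* if it is supported on $k\ge0$, has $\sum_k\nu(k)\pi_k=\pi_0+z^M$, and satisfies $\nu(k)\le3z^kR(k)$ for $k\ge1$;
- *negative* if it is supported on $k<0$ and has $\sum_k\nu(k)\pi_k=\pi_{-1}-z^{M+2}$.

**Lemma 10.** *There is $\theta_m>0$ such that the following holds for $\theta\ge\theta_m$. Finitely supported positive and negative laws exist. For every positive or negative law $\nu$, one can choose $(k-M)$-laws $Q_k$, $k\in\mathbb Z$, such that $\sum_k\nu(k)Q_k$ is positive when conditioned on $[0,\infty)$ and negative when conditioned on $(-\infty,-1]$.*

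*Proof.* Appendix C. ∎

**Proposition 11.** *For $\theta\ge\theta_m$ there is $C=C(m,\theta)$ such that, for all $n$ and $d$, with $r=\lfloor n/m\rfloor$,*
$$A^*(n,r,d)\le C\,\Lambda(\theta)^re^{\theta d/2}.$$

*Proof.* We first define a process $\kappa_0,\dots,\kappa_r$ with signs $s_j=\sigma(\kappa_j)$. Draw $\kappa_0$ from the equal mixture of a finitely supported positive law and a finitely supported negative law. Inductively, the law $\nu$ of $\kappa_j$ given $s_0,\dots,s_j$ is positive or negative according to $s_j$. Apply Lemma 10 to $\nu$, and draw $\kappa_{j+1}$ from $Q_{\kappa_j}$. This preserves the inductive assumption.

By the definition of positive and negative laws, there are constants $\bar\pi$ and $\varepsilon>0$ with $\mathbb E[\pi_{\kappa_j}\mid s_0,\dots,s_j]=\bar\pi+\varepsilon s_j$. Lemma 9(b) and the identity $a_k=\theta\sigma(k)+\pi_k$ now give
$$\bar\pi+\varepsilon s_j=\mathbb E[a_{\kappa_{j+1}}\mid s_0,\dots,s_j]=\bar\pi+(\theta+\varepsilon)\,\mathbb E[s_{j+1}\mid s_0,\dots,s_j].$$
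Thus $(s_j)$ is a symmetric two-state Markov chain with a uniform initial state. In particular, $\mathbf s=(s_1,\dots,s_r)$ has the same law as $-\mathbf s$.

Let $\mathbf u$ be uniform on an anticode $\mathcal A$ of diameter $d$. Put $\xi_0=0$ and $\xi_j=u_j-mj$. Then $\xi_{j+1}\ge\xi_j-M$ and $\xi_r\le M$. We couple $(\xi_j)$ and $(\kappa_j)$ step by step. Given both histories up to time $j$, each next term has its conditional law given its own history, so both processes keep their laws. The two next terms are coupled by Lemma 9(c), with $\ell=\kappa_j-M$ and $Y=\xi_{j+1}-\xi_j+\kappa_j$.

Conditionally on the histories, Lemma 9(b) and (6) give
$$\begin{aligned}\mathbb H(\xi_{j+1})&\le\mathbb EL_{\kappa_{j+1}}(\xi_{j+1})-\pi_{\kappa_j}(\xi_j-\kappa_j)+\ln R(\kappa_j)\\
&=\ln\Lambda+\theta\,\mathbb E[s_{j+1}\xi_{j+1}]+\mathbb ET_{\kappa_{j+1}}(\xi_{j+1})-T_{\kappa_j}(\xi_j).\end{aligned}$$
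All terms are integrable by Lemma 8, since each $\kappa_j$ is bounded below and has a geometric upper tail. Averaging and summing over $j$, we obtain from the chain rule
$$\ln|\mathcal A|\le r\ln\Lambda+\theta\,\mathbb E\langle\mathbf s,\xi\rangle+\mathbb ET_{\kappa_r}(\xi_r)-\mathbb ET_{\kappa_0}(0).$$
The second term is at most $\theta d/2$ by (5). Since $-\ln R$ is convex and increasing, $T_{\kappa_r}(\xi_r)\le-\ln R(\xi_r)\le-\ln R(M)$. The last term is a constant. ∎

**Theorem 12** (Density $1/m$). *For every integer $m\ge3$ there is $\delta_m>0$ such that, for $0<\delta<\delta_m$,*
$$\beta(\tfrac1m,\delta)=\beta_{\rm ball}(\tfrac1m,\delta)=\min_{\theta>0}\Big[\frac1m\ln\Lambda(\theta)+\frac{\theta\delta}2\Big].$$
*Here $\Lambda$ is given by Lemma 3 with $X=\mathbb Z$ and $M=m-1$. The rate is attained by the balls centered at $(m,2m,\dots,rm)$.*

*Proof.* Let $\delta_m=2\tau(\theta_m)/m$, and choose $\theta>\theta_m$ with $\tau(\theta)=m\delta/2$. By Lemma 3(a), the minimum is attained at this $\theta$ and equals $\phi(\theta)/m$. Proposition 11 gives $\beta\le\phi(\theta)/m$.

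For the lower bound, take $\theta'>\theta$ and $0<\epsilon<\tau(\theta)-\tau(\theta')$. Under the chain with parameter $\theta'$, the admissible sequences with $\xi_1=\xi_r=0$ and $\big|\|\xi\|-\tau(\theta')r\big|\le\epsilon r$ have probability bounded away from zero. For large $n$, each of them gives a point $u_j=mj+\xi_j$ of the stated ball of radius $d/2$. Apply Lemma 3(c), and let $\epsilon\to0$ and $\theta'\to\theta$. ∎

## VI. Anticodes of Low Density

Two points on the boundary of a ball are at twice the radius from each other only if their displacements from the center never have the same strict sign. We show that at low density the typical points of a ball all favor one sign pattern over its opposite. They therefore form a set of smaller diameter than the ball. In this section, Lemma 3 is used with $X=\mathbb R$.

### A. An Upper Bound for All Balls

Averaging over shifts shows that an evenly spaced center is best, in the spirit of [11].

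**Proposition 13.** *If $\tau(\theta)=\delta/2$, then $\beta_{\rm ball}(\rho,\delta)\le\rho\,[\ln(1/\rho)+\phi(\theta)+\theta\rho]$.*

*Proof.* Let $\mathcal C$ be the convex set of admissible sequences that also satisfy $\xi_1\ge\xi_r-1$, and let
$$G(\mathbf c)=\int_{\mathcal C}e^{-\theta\|\xi-\mathbf c\|}d\xi .$$
Marginals of log-concave functions are log-concave [22], so $G$ is log-concave. It is invariant under cyclic shifts of $\mathbf c$ and under adding a constant to all coordinates. The average of the cyclic shifts of $\mathbf c$ is a constant vector. Hence $G(\mathbf c)\le G(\mathbf 0)\le\Xi_r(\theta)$.

The cubes $\prod_j(u_j-1,u_j]$, for $\mathbf u\in V(\mathbf c,\delta n/2)$, are disjoint. The map $y\mapsto(ry_j/n-j)_j$ sends them into $\mathcal C$, within distance $r(\delta/2+\rho)$ of the image of $\mathbf c$. Therefore
$$|V(\mathbf c,\delta n/2)|\le(n/r)^r\,e^{\theta r(\delta/2+\rho)}\,\Xi_r(\theta),$$
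and the claim follows. ∎

### B. Improvement over Balls

**Lemma 14.** *For every $\theta>0$, the signs of four consecutive terms of the chain satisfy*
$$\mathbb P(+-+-)>\mathbb P(-+-+).$$

*Proof.* A step from a negative to a positive value is always admissible. A step from $x>0$ to $-y<0$ is admissible exactly when $x+y\le1$. Let $\omega$ be the measure $e^{-\theta(x+y)}dx\,dy$ on this triangle, and let $|\omega|$ be its mass. Put $g(x)=R(-x)$ and $q=\int_0^\infty e^{-\theta x}R(x)\,dx$.

Stationarity gives $\mathbb P(+-)=\mathbb P(-+)$. By (2), this says that $\int g(x)g(y)\,d\omega=q^2$. Again by (2),
$$\mathbb P(+-+-)=C_\theta\Lambda^{-4}\int g(x)\,d\omega\int g(y)\,d\omega,\qquad\mathbb P(-+-+)=C_\theta\Lambda^{-4}q^2|\omega|.$$
The claim is thus equivalent to $\operatorname{Cov}(g(x),g(y))<0$ under $\omega/|\omega|$.

Given $x$, the variable $y$ is exponential, conditioned to lie in $[0,1-x]$. Since $g$ is strictly increasing, $\mathbb E[g(y)\mid x]$ is strictly decreasing in $x$. Its covariance with $g(x)$ is therefore negative. ∎

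**Theorem 15** (Low density). *For every $\delta>0$ there are $\rho_\delta>0$ and $c_\delta>0$ such that*
$$\beta(\rho,\delta)\ge\beta_{\rm ball}(\rho,\delta)+c_\delta\,\rho\qquad\text{for all }0<\rho<\rho_\delta .$$

*Proof.* By Lemma 3, we can choose $\theta$ with $\tau(\theta)=\delta/2$. For $\eta>0$, call a window $(\xi_j,\dots,\xi_{j+3})$ *marked* if $(-1)^i\xi_{j+i}>\eta$ for all $0\le i\le3$. Call it *opposed* if $(-1)^i\xi_{j+i}\le\eta$ for all $0\le i\le3$. Let $\Gamma(\xi)$ be the number of marked windows minus the number of opposed windows.

Given $\xi,\xi'\in\mathbb R^r$, let $N$ count the coordinates in which both exceed $\eta$ or both are below $-\eta$. A window that is marked in $\xi$ and not opposed in $\xi'$ contains such a coordinate, and each coordinate lies in at most four windows. So the number of marked windows of $\xi$ exceeds the number of opposed windows of $\xi'$ by at most $4N$. Exchanging the roles and adding gives $\Gamma(\xi)+\Gamma(\xi')\le8N$. Hence
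$$\|\xi-\xi'\|\le\|\xi\|+\|\xi'\|-2\eta N\le\|\xi\|+\|\xi'\|-\frac\eta4\big(\Gamma(\xi)+\Gamma(\xi')\big). \tag{9}$$

As $\eta\to0$, the probabilities of a marked and of an opposed window tend to those in Lemma 14. Fix $\eta,\gamma>0$ such that their difference exceeds $\gamma$. By Lemma 3(a), there is $\theta'<\theta$ for which the difference still exceeds $\gamma$ and $\tau(\theta')<\delta/2+\eta\gamma/8$. Since $\phi(\theta')>\phi(\theta)$, we can fix $\epsilon>0$ with
$$2c_\delta:=\phi(\theta')-\theta'\epsilon-\phi(\theta)>0.$$
These choices depend only on $\delta$.

Let $\mathcal T_r$ be the set of admissible sequences satisfying
$$\tau(\theta')-\epsilon\le\frac{\|\xi\|}r\le\frac\delta2+\frac{\eta\gamma}8,\qquad\Gamma(\xi)\ge\gamma r,\qquad|\xi_1|,|\xi_r|\le\sqrt r .$$
By the ergodic theorem, its probability under the chain with parameter $\theta'$ tends to $1$. By Lemma 3(c), its volume is $\Omega(e^{(\phi(\theta)+2c_\delta)r})$. By (9), its diameter is at most $(\delta-\eta\gamma/4)r$.

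Now let $\rho<\min(1/3,\eta\gamma/4)$ and $\mu=1/\rho-2$. Map $\xi\in\mathcal T_r$ to the integer vector
$$u_j=j+\big\lfloor\mu(\xi_j+j+\sqrt r)\big\rfloor .$$
Since $\xi_j+j$ is nondecreasing, $\mathbf u$ is strictly increasing. Also $u_1\ge1$, and $u_r\le r+\mu(r+2\sqrt r)\le n$ for large $n$. So the image lies in $\nabla_{n,r}$. Its diameter is at most $(\delta-\eta\gamma/4)n+r$, which is at most $\lfloor\delta n\rfloor$ for large $n$. Each fiber of the map has volume at most $\mu^{-r}$. Therefore
$$\beta(\rho,\delta)\ge\rho\,\big[\ln(1/\rho)+\ln(1-2\rho)+\phi(\theta)+2c_\delta\big].$$
Comparing with Proposition 13 proves the claim as soon as $\theta\rho-\ln(1-2\rho)\le c_\delta$. ∎

## VII. Conclusion

We have determined the rate of the largest bit-shift anticodes for every $\delta>0$ when the weight is free or the density is $1/2$, and for small $\delta$ at each density $1/m$. In these cases the rate is attained by balls. Together, Theorems 12 and 15 show that both behaviors occur at the same density: for every sufficiently large $m$, balls attain $\beta(1/m,\delta)$ for small $\delta$ but not for $\delta=1$. It remains open to locate this transition, to find the rate beyond it, and to decide whether the factor $\sqrt n$ in Theorem 7 can be removed.

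## Appendix A: Proof of Lemma 3

Consider the Hilbert–Schmidt operator on $L^2(X)$ with kernel
$$\mathcal K(x,y)=e^{-\theta|x|/2}\,\mathbf 1[y\ge x-M]\,e^{-\theta|y|/2}.$$
The kernel is positive for $|x-y|\le M$. It is therefore irreducible: its integral over $S\times S^c$ is positive whenever $S$ and $S^c$ both have positive measure. By Jentzsch's theorem [23, Theorem V.6.6], the spectral radius $\Lambda$ of a compact operator with a nonnegative irreducible kernel is a positive eigenvalue, and its eigenspace is spanned by an almost everywhere positive function $f$.

Write $f(x)=e^{-\theta|x|/2}R(x)$. Then (1) holds, so $R$ is positive, bounded and strictly decreasing. We normalize $R(-\infty)=1$.

The transition density
$$\frac{\mathbf 1[y\ge x-M]\,e^{-\theta|y|}R(y)}{\Lambda R(x)}$$
has a stationary density proportional to $R(-x)e^{-\theta|x|}R(x)$, by (1). This gives (2). The chain is irreducible, hence ergodic, and for $X=\mathbb Z$ every state has a loop. Since $R\le1$, the density (2) is at most $C_\theta\Lambda^{-r}e^{-\theta\|\xi\|}$. This proves (c), and also $\Xi_r\ge\Lambda^r/C_\theta$. On the other hand, $\Xi_r=\langle f_0,\mathcal K^{r-1}f_0\rangle$ with $f_0(x)=e^{-\theta|x|/2}$. The spectral radius formula now gives $\Xi_r^{1/r}\to\Lambda$. In particular, $\ln\Lambda$ is convex in $\theta$.

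The adjoint of $\mathcal K$ has the eigenfunction $f(-x)$, which is not orthogonal to $f$. So $\Lambda$ is an isolated, algebraically simple eigenvalue. Since $\mathcal K$ is analytic in $\theta$, so are $\Lambda$ and its eigenprojection [13, Ch. VII, §1]. This gives the continuity of (2). The first-order perturbation formula gives $\Lambda'=-\Lambda\tau$.

Sequences with all $|\xi_j|\le M/2$ are admissible, so
$$\Lambda\ge\int_{|x|\le M/2}e^{-\theta|x|}dx. \tag{10}$$
Thus $\Lambda$ does not decay exponentially in $\theta$, and the nonincreasing function $\tau$ tends to $0$. Being positive and analytic, $\tau$ is strictly decreasing. So is $\phi$, because $\phi'=\theta\tau'$.

Finally, let $X=\mathbb R$ and suppose that $\tau\le B$ for all $\theta$. Take an integer $k\ge8B$. With probability at least $1/2$, both $|\xi_0|$ and $|\xi_{2k}|$ are at most $4B$. Given such values, the points $\xi_j+j$, $0<j<2k$, lie in increasing order in an interval of length at least $k$. Their density is proportional to $e^{-\theta\sum|\xi_j|}$. As $\theta\to0$, their law tends to that of uniform order statistics, uniformly in the conditioning. The middle order statistic has density $O(k^{-1/2})$. Hence $B\ge c\sqrt k$ for an absolute constant $c>0$, which is false for large $k$. ∎

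## Appendix B: Proofs of Lemmas 8 and 9

*Proof of Lemma 8.* Put $R_0=1$ and $R_{j+1}(x)=\Lambda^{-1}\sum_{y\ge x-M}z^{|y|}R_j(y)$. Products and tail sums of log-concave sequences are log-concave, so each $R_j$ is log-concave. Moreover,
$$R_j(x)=R(x)\,\mathbb E[1/R(\xi_j)\mid\xi_0=x].$$
Let $p$ be the stationary law. The $j$-step transition probability from $x$ to $y$ tends to $p(y)$ and is at most $p(y)/p(x)$. Since $\sum_yp(y)/R(y)<\infty$, dominated convergence shows that $R_j$ tends pointwise to a positive multiple of $R$. So $(\pi_k)$ and $(a_k)$ are nondecreasing.

It follows that $W(\ell+1)\le e^{-a_\ell}W(\ell)$. Hence $a_k\ge\theta+a_{k-M}$ for $k\ge0$, and $a_k\to\infty$. Consequently,
$$\frac{W(\ell+1)}{w(\ell)}=\sum_{i\ge0}e^{-(a_\ell+\dots+a_{\ell+i})}$$
is strictly decreasing in $\ell$. It is also at least $e^{-a_\ell}$. Both claims now follow from
$$\pi_{\ell+M}=\ln\Big(1+\frac{w(\ell)}{W(\ell+1)}\Big). \tag{11}$$
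∎

*Proof of Lemma 9.* For $b\in\mathbb Z^I$, define
$$\psi_b(x)=L_\ell(x)+\sum_{k\in I}\alpha_k(x-b_k)^+,\qquad Z(b)=\sum_{x\ge\ell}e^{-\psi_b(x)}.$$
Let $b^0_k=k$. Then $\psi_{b^0}(x)=-\ln w(x)$ for integers $x\ge\ell$, and $Z(b^0-\mathbf 1_S)=Z_S$. In particular, $Z_\emptyset=W(\ell)$ and $Z_I=e^{a_\ell}W(\ell+1)$. If $b-b^0$ is bounded, then $0<Z(b)<\infty$.

The integers $\lfloor\frac{x+x'}2\rfloor-\lfloor\frac{b_k+b'_k}2\rfloor$ and $\lceil\frac{x+x'}2\rceil-\lceil\frac{b_k+b'_k}2\rceil$ differ by at most one, and their sum is $(x-b_k)+(x'-b'_k)$. By convexity of the positive part, Theorem 2 applies in dimension one and gives
$$Z(b)Z(b')\le Z\big(\lfloor\tfrac{b+b'}2\rfloor\big)\,Z\big(\lceil\tfrac{b+b'}2\rceil\big). \tag{12}$$
In particular, $f(S)=\ln(Z_\emptyset/Z_S)$ is submodular. It is continuous along increasing unions. The numbers $\alpha_kt_k=f(S_k\cup\{k\})-f(S_k)$ form a greedy vector in the sense of Edmonds [6]. Replacing $S_k$ by $S_k\cap S$ can only increase these increments, so telescoping gives
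$$\sum_{k\in S}\alpha_kt_k\le f(S)\quad\text{for all }S\subseteq I,\quad\text{with equality for }S=I. \tag{13}$$

For $k\in I$, (13) and Jensen's inequality yield
$$\alpha_k\frac{W(k+1)}{W(\ell+1)}\le f(I)-f(I\setminus\{k\})\le\alpha_kt_k\le f(\{k\})\le\alpha_k\frac{W(k)}{W(\ell)}.$$
So $(t_k)$ decreases from $1$ to $0$, which proves the existence of $\kappa$, and (a) holds. Both (a) and (13) are preserved under mixtures. From now on, let $t_k=\mathbb P(\kappa\ge k)$ for an arbitrary $\ell$-law. Part (b) follows from
$$\mathbb Ea_\kappa=a_\ell+f(I)=\ln\frac{W(\ell)}{W(\ell+1)}.$$

For (c), let $\Phi(b)=\ln Z(b)-\sum_k\alpha_kt_k(b_k-k)$, for $b$ that differ from $b^0$ in finitely many places. We claim that $\Phi(b)\le\Phi(b^0)$. For $b=b^0-\mathbf 1_S$ this is (13). For $b=b^0+\mathbf 1_S$, apply (12) to $b$ and $b^0-\mathbf 1_I$ to get
$$\ln Z(b)-\ln Z(b^0)\le f(I)-f(I\setminus S)\le\sum_{k\in S}\alpha_kt_k .$$
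The general case is the local optimality criterion of discrete convex analysis [21], whose short proof we include. Take a counterexample $b$ with $\|b-b^0\|_\infty$ minimal. By (12), one of the rounded midpoints of $b$ and $b^0$ is also a counterexample. If $\|b-b^0\|_\infty\ge2$, both midpoints are closer to $b^0$. Otherwise both have the form $b^0\pm\mathbf 1_S$. Either way we have a contradiction.

Now realize $Y$ and $\kappa$ as nondecreasing functions of one uniform random variable. For each $k\in I$ there is a value $b_k$ of $Y$ such that $Y\ge b_k$ when $\kappa\ge k$, and $Y\le b_k$ when $\kappa<k$. Since $L_k(x)-L_{k-1}(x)=\alpha_k(x-k)$,
$$\psi_b(Y)=L_\kappa(Y)-\sum_{\ell<k\le\kappa}\alpha_k(b_k-k).$$
Gibbs' inequality $\mathbb H(Y)\le\mathbb E\psi_b(Y)+\ln Z(b)$ therefore reads
$$\mathbb H(Y)\le\mathbb EL_\kappa(Y)+\ln Z(b)-\sum_{k\in I}\alpha_kt_k(b_k-k). \tag{14}$$
The series converges absolutely by (a) and Lemma 8. For $N\ge\max Y$, replacing $b_k$ by $k$ for all $k>N$ can only increase $Z(b)$. Apply the claim to this modified vector and let $N\to\infty$. It follows that the last two terms of (14) add up to at most $\Phi(b^0)=\ln W(\ell)$. ∎

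## Appendix C: Proof of Lemma 10

All estimates are for fixed $M\ge2$ and $z\to0$. They are uniform in $k$, $\ell$ and $\nu$.

By (1) and (10), $1\le\Lambda\le1+O(z)$. Hence $w(k)\le z^{|k|}$ for all $k$. It follows that $R(k)=1-O(z)$ and $w(k)\sim z^{|k|}$ for $k\le M$. By (11), $\pi_k\sim z^{M-k}$ for $k<M$. By Lemma 8, $\pi_k=O(\theta k)$ for $k\ge M$. Therefore
$$\alpha_0=2\theta+o(1),\qquad\alpha_{\pm1}\sim z^{M\mp1},\qquad\sum_{k\le-2}\alpha_k=O(z^{M+2}),\qquad\sum_{k\ge1}\alpha_kz^k=O(\theta z^M). \tag{15}$$
The law on $\{0,1\}$ with mass $z^M/\alpha_1\sim z$ at $1$ is positive. The law on $\{-1,-2\}$ with mass $z^{M+2}/\alpha_{-1}\sim z$ at $-2$ is negative. This proves the first assertion.

For each of the four sets $P\subseteq\{-1,1\}$, list first the elements of $P$, then $0$, and then the remaining integers in increasing order, omitting those not in $I$. Let $Q_j^P$ be the resulting $(j-M)$-law. Let $\kappa'$ have the law $\sum_j\nu(j)Q_j^P$, and write $\bar t_k=\mathbb P(\kappa'\ge k)$.

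*States $j\le0$.* Here $\ell=j-M\le-2$. Let $\mathbb P_S$ be the law of $x$ obtained by normalizing the terms of (7). By (15), these terms behave as follows.

- For $\ell\le x\le-1$, the term is asymptotic to $z^{|x|}$.
- For $x=0$, it is asymptotic to $1$ if $0\notin S$, and to $z^2$ if $0\in S$.
- For $x\ge1$, it is at most $(1+o(1))z^x$ times the term at $0$, with asymptotic equality for $x=1$.

Thus $Z_S\sim1$ if $0\notin S$, and $Z_S\sim z$ if $0\in S$. This gives $t_0=1/2+o(1)$.

By (8), $e^{-\alpha_kt_k}$ is the mean of $e^{-\alpha_k\mathbf 1[x\ge k]}$ under $\mathbb P_{S_k}$. Jensen's inequality gives $t_k\le\mathbb P_{S_k}(x\ge k)$. For $k=\pm1$ we have $\alpha_k\to0$, so $t_k\sim\mathbb P_{S_k}(x\ge k)$ and $1-t_k\sim\mathbb P_{S_k}(x<k)$. Hence:

- $t_1\sim z$ if $1\in P$, and $t_k=O(z^{k+1})$ for every $k\ge1$ outside $P$;
- $1-t_{-1}\sim z^2$ if $-1\in P$, and $1-t_{-1}\sim z$ otherwise.

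*States $j\ge1$.* These satisfy $\sum_{j\ge1}\nu(j)/R(j)=O(z)$. By Lemma 9(a), they contribute $O(z)$ to $\bar t_0$, $O(z^{k+1})$ to $\bar t_k$ for $k\ge1$, and $O(z^2)$ to $1-\bar t_{-1}$.

Lemma 9(a) also gives $1-\bar t_k=O(z^2)$ for $k\le-2$. Combining these estimates with (15), we obtain $\bar t_0=1/2+o(1)$ and
$$U_+:=\mathbb E[\pi_{\kappa'}-\pi_0;\ \kappa'\ge0]=\sum_{k\ge1}\alpha_k\bar t_k=\big(\mathbf 1[1\in P]+o(1)\big)z^M,$$
$$U_-:=\mathbb E[\pi_{-1}-\pi_{\kappa'};\ \kappa'<0]=\sum_{k\le-1}\alpha_k(1-\bar t_k)=\big(\mathbf 1[-1\notin P]+o(1)\big)z^{M+2}.$$
For small $z$, the four vectors
$$\big(U_+-z^M\bar t_0,\ \ U_--z^{M+2}(1-\bar t_0)\big)$$
lie in the four different open quadrants. So some convex combination of them is zero. Let $Q_j$ be the same combination of the laws $Q_j^P$. For this choice, both conditional laws of $\kappa'$ give $\pi_{\kappa'}$ the required mean.

It remains to check the tail condition. For $k\ge1$, Lemma 9(a) gives
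$$\mathbb P(\kappa'=k\mid\kappa'\ge0)\le\frac{W(k)}{\bar t_0}\sum_j\frac{\nu(j)}{R(j)}\le(2+o(1))\,\frac{z^kR(k)}{1-z}\le3z^kR(k).$$
∎
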